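# Variance Reduction without Smoothness: Nonconvex Zeroth-Order Splitting with Lower Function Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lowers the query complexity of nonconvex zeroth-order optimization from order $\epsilon^{-4}$ to $\epsilon^{-3}$ when the sampled losses are smooth. The black-box losses to which it is applied are often neither smooth nor convex. We show that the same gain is available for arbitrary Lipschitz losses, if each term may take subgradients at its own points within distance $\delta$ of the output, as in splitting methods. The proposed Split-SPIDER method reaches residual $\epsilon$ with $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-2})$ function queries in dimension $d$, for any number of terms. This improves the known $O(d\delta^{-1}\epsilon^{-3})$ bound whenever $d\ll\epsilon^{-2}$. For $\delta\gtrsim\epsilon$ and $d\gtrsim\log(1/\epsilon)$, we prove that $\Omega(d\delta^{-1}\epsilon^{-2})$ queries are necessary. Splitting is essential: Goldstein stationarity of the whole objective requires $\Omega(d\epsilon^{-3})$ queries, even for fixed $\delta$ and logarithmic dimension.

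## 1 Introduction

Zeroth-order methods optimize a function from its values alone. A standard application is the universal attack on a black-box network, where each value costs one evaluation of the network on one image. For such problems, Huang, Gao, Pei and Huang [1] combined recursive variance reduction with the alternating direction method of multipliers (ADMM). Their online bound is $O(d\epsilon^{-3})$ queries. (Their $\epsilon$ bounds the squared residual, so they write $\epsilon^{-3/2}$.)

That analysis needs smooth losses and convex penalties with proximal operators. However, the attack losses in the experiments of [1] are hinge functions of network outputs, which are neither smooth nor convex. For such losses one measures stationarity in a neighborhood of radius $\delta$. The best known online bound is then $O(d\delta^{-1}\epsilon^{-3})$ [2], which is of order $\epsilon^{-4}$ when $\delta=\epsilon$. Applying variance reduction to a smoothed objective gives the same exponents [3]. We ask whether the faster rate really requires smoothness.

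**Table 1.** Query bounds for nonconvex problems, up to logarithms. The Lipschitz constant and the initial gap are fixed. For [5], one gradient is counted as $d$ values.

| Terms | Reference | Criterion | Function queries |
|---|---|---|---|
| Smooth losses, convex penalties | [1] | KKT | $d\epsilon^{-3}$ |
| Lipschitz, online | [4] | Goldstein | $d^{3/2}\delta^{-1}\epsilon^{-4}$ |
| Lipschitz, online | [3] | Goldstein | $d^{3/2}\delta^{-1}\epsilon^{-3}$ |
| Lipschitz, online | [2] | Goldstein | $d\delta^{-1}\epsilon^{-3}$ |
| Lipschitz, online | **Theorem 1** | Split | $d^{3/2}\delta^{-1}\epsilon^{-2}$ |
| Lipschitz, online, $\delta\gtrsim\epsilon$ | **Theorem 2** | Split | $\Omega(d\delta^{-1}\epsilon^{-2})$ |
| One Lipschitz function | [5] | Goldstein | $d^{2}\delta^{-1}\epsilon^{-2}$ |
| One Lipschitz function | **Theorem 1** | Goldstein | $d^{3/2}\delta^{-1}\epsilon^{-2}$ |

We study the problem

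$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where each $f(\cdot;\xi)$ is Lipschitz and only its values are available.

Problem (1) includes finite sums with multiple penalties,

$$\frac1n\sum_{i=1}^nf_i(x)+\sum_{j=1}^m\psi_j(A_jx).\tag{2}$$

To see this, sample a summand with probability proportional to its Lipschitz constant and divide it by that probability. The penalties need not be convex, and the matrices $A_j$ need no rank condition.

The stationarity criterion of [1] evaluates each penalty's subgradient at its own copy of $x$. We give the sampled losses the same freedom, and call the resulting criterion *split stationarity*. The **main contributions** are as follows.

1. We propose Split-SPIDER, a zeroth-order method whose search directions keep the variance of its recursive estimator small.
2. We prove that it finds a split-stationary point with $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-2})$ queries, without smoothness, convexity or proximal operators. For a single function, this also improves the bound for ordinary Goldstein stationarity.
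3. We prove a lower bound that matches up to a factor $\tilde O(\sqrt d)$ for $\delta\gtrsim\epsilon$, and show that the gain is impossible for the unsplit criterion.

**Notations.**

- $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball, and $\Pi_G$ is the projection onto $G\mathbb B$.
- $\partial\phi$ is the Clarke subdifferential, and $\partial_\delta\phi(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial\phi(y)$ is the Goldstein subdifferential.
- $Z,W$ are independent standard Gaussian vectors, and $\phi_\nu(x)=\mathbb E\phi(x+\nu Z)$.
- $\tilde O$ hides powers of logarithms of the problem parameters.

## 2 Related Work

### 2.1 Splitting Methods

Nonconvex ADMM and augmented Lagrangian methods usually treat nonsmooth terms through proximal operators. Examples are [1] and the recent $O(\epsilon^{-5/2})$ method of [6]. We keep their idea of separate copies, but use no multipliers or proximal steps. Expectations of enlarged subdifferentials are not new: Shapiro and Xu [7] used them in uniform laws of large numbers.

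### 2.2 Zeroth-Order and Nonsmooth Methods

Zhang et al. [8] began the complexity theory of Goldstein stationarity. Davis et al. [5] obtained the exponent $\epsilon^{-2}$ in low dimension by cutting planes, using exact values and gradients of the whole objective. The online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [9] gives the stochastic rate $\delta^{-1}\epsilon^{-3}$. It underlies [2] and the composite method of [10]. Lower bounds for Goldstein stationarity from function values appear in [11], [12].

Our method uses several existing ideas:

- the conversion of [9];
- SPIDER [13], in the binary-tree form of [14], [15];
- continuous exponential weights [16];
- the principle that a Lipschitz function is nearly affine at most locations and scales [17].

The new step is to charge the online learner for the variation of the gradient estimator. Failure of split stationarity supplies a descent direction that pays this charge.

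## 3 Faster Zeroth-Order Splitting

### 3.1 Preliminary

Let $G$ bound the Lipschitz constants of the losses. For $\omega=(\xi,Z)$, define

$$D_\omega(x)=\frac{f(x+\nu Z;\xi)-f(x-\nu Z;\xi)}2,\qquad \hat\nabla_{\rm gau}(x;\omega)=\frac{D_\omega(x)}{\nu}Z .$$

This estimator is unbiased for $\nabla F_\nu(x)$. The function $D_\omega$ is $G$-Lipschitz in $x$. As a function of $Z$, it is odd and $G\nu$-Lipschitz.

We also use a coordinate estimator at a random scale. Given parameters $h,\beta,S$, draw $j$ uniformly from $\{0,\dots,S-1\}$ and set $\mu=h\beta^{2j+1}$ and $Y=w+hW$. Define

$$\hat\nabla_{\rm coo}\phi(w)=\Pi_G\Big(\sum_{i=1}^d\frac{\phi(Y+\mu e_i)-\phi(Y-\mu e_i)}{2\mu}\,e_i\Big).$$

The method rests on the identity

$$\mathbb E\max_{\pm}\langle\nabla f(x\pm\nu Z;\xi),u\rangle=\langle\nabla F_\nu(x),u\rangle+\mathbb E|\langle\nabla D_\omega(x),u\rangle|,\tag{3}$$

which follows from $\max\{a,b\}=(a+b)/2+|a-b|/2$. Away from split-stationary points, some direction $u$ makes the left side negative. Along this direction, the objective decreases faster than $D_\omega$ changes in mean absolute value. The initial objective gap therefore controls the total variation of the estimator. This replaces the smoothness assumption in SPIDER.

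### 3.2 Split-SPIDER Algorithm

For $k\ge1$, let $\ell(k)$ be the largest power of two dividing $k$. All draws below are fresh and independent.

**Algorithm 1: Split-SPIDER**

**Input:** $x_0$, iteration number $K$, epoch size $q$, batch sizes $b_0,b$, step size $\eta$, and $\lambda=\sqrt d/(4G)$.

For $k=0,\dots,K-1$:

1. If $k=0$, let $v_0$ be the average of $b_0$ copies of $\hat\nabla_{\rm gau}(x_0;\omega)$. Otherwise, put $\ell=\ell(k)$, draw a batch $\mathcal I$ of size $\ell b$, and set
$$v_k=v_{k-\ell}+\frac1{\ell b}\sum_{\omega\in\mathcal I}\big(\hat\nabla_{\rm gau}(x_k;\omega)-\hat\nabla_{\rm gau}(x_{k-\ell};\omega)\big).$$
2. Put $k_0=q\lfloor k/q\rfloor$. Let $u_k$ be the mean of the density on $\mathbb B$ proportional to
$$\exp\Big(-\frac d2\|u\|^2-\lambda\sum_{i=k_0}^{k}\langle\Pi_Gv_i,u\rangle-\lambda\sum_{i=k_0}^{k-1}|\langle a_i,u\rangle|\Big).$$
3. Set $x_{k+1}=x_k+\eta u_k$.
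4. Draw $\omega$ and $\vartheta\sim\mathrm{Unif}[0,1]$, and set $a_k=\hat\nabla_{\rm coo}D_\omega(x_k+\vartheta\eta u_k)$.

**Output:** $\hat x$, chosen uniformly from $x_0,x_q,\dots,x_{K-q}$.

Steps 1 and 4 estimate the two terms on the right of (3). Step 2 makes no queries. It computes a log-concave mean, which can be approximated in polynomial time [18]; the analysis takes it to be exact. Each sample $\xi$ is evaluated at no more than $4d$ points and then discarded.

## 4 Theoretical Analysis

All proofs are in Appendix A. The expectation of a random set is the set of expectations of its measurable selections.

**Definition 1.** A point $x$ is *$(\delta,\epsilon)$-split stationary* if

$$\mathcal S_\delta(x):=\operatorname{dist}\big(0,\ \mathbb E_\xi[\partial_\delta f(x;\xi)]\big)\le\epsilon .$$

It is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

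**Assumption 1.** The function $f$ is jointly measurable, and every $f(\cdot;\xi)$ is $G$-Lipschitz.

**Assumption 2.** The objective is finite, and $F(x_0)-\inf F\le\Delta$.

For an average of $n\ge G^2/\epsilon^2$ losses, Definition 1 implies the existence of copies $y_i$ and multipliers $\lambda_i\in\partial f_i(y_i)$ with

$$\max_i\|y_i-x\|\le\delta,\qquad\Big\|\frac1n\sum_i\lambda_i\Big\|\le2\epsilon .$$

Indeed, drawing one subgradient independently from each convex combination adds a mean-square error of at most $G^2/n$. These are approximate KKT conditions for the consensus constraints $y_i=x$.

**Lemma 1.** *Under Assumption 1,*

$$\min_{u\in\mathbb B}\ \mathbb E\max_{g\in\partial_\delta f(x;\xi)}\langle g,u\rangle=-\mathcal S_\delta(x),\tag{4}$$

*and*

$$\mathcal S_\delta(x)\le\operatorname{dist}(0,\partial_\delta F(x))\le\operatorname{dist}(0,\partial F(x))\le\mathcal S_\delta(x)+\mathbb E\operatorname{diam}\partial_\delta f(x;\xi).\tag{5}$$

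### 4.1 Convergence Analysis of Split-SPIDER

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $0<\epsilon\le G$ and $0<\delta\le\Delta/G$. With the parameters in Appendix A.1, Algorithm 1 satisfies $\mathbb E\,\mathcal S_\delta(\hat x)\le\epsilon$. Its number of function queries is*

$$\tilde O\Big(\frac{d^{3/2}G\Delta}{\delta\epsilon^2}\Big).$$

**Remark 1.** The bound of [2] is $O(dG^2\Delta/(\delta\epsilon^3))$, and by (5) it also applies to split stationarity. Theorem 1 improves it by a factor $G/(\epsilon\sqrt d)$, up to logarithms. For problem (2), the bound depends on $n$ and $m$ only through the sum $G$ of the summands' Lipschitz constants.

**Remark 2.** For a single function, the two criteria in Definition 1 coincide. Theorem 1 then saves a factor $\sqrt d$ over the bound of [5] in Table 1.

**Remark 3.** Suppose that $\mathbb E\operatorname{diam}\partial_\delta f(x;\xi)\le L\delta$ for all $x$ and $\delta$. Then $F$ is differentiable. For small $\epsilon$, taking $\delta=\epsilon/L$ gives $\mathbb E\|\nabla F(\hat x)\|\le2\epsilon$ with $\tilde O(d^{3/2}GL\Delta\epsilon^{-3})$ queries. This covers smooth losses, and also nonsmooth losses such as $|\langle c,x\rangle-b|$ when $c$ is bounded and $b$ has a bounded conditional density.

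### 4.2 Lower Bounds

Here an algorithm may be randomized and may evaluate any previously drawn sample at any point, adaptively. It observes only the exact function values.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le cG$, $\delta\le c\Delta/G$ and $d\ge C\log(G/\epsilon)$. Consider an algorithm that makes at most $Q$ queries.*

*(i) If $\mathbb E\,\mathcal S_\delta(\hat x)\le\epsilon$ on every instance satisfying Assumptions 1 and 2, then*

$$Q\ge c\,\frac{dG^2}{\epsilon^2}\min\Big\{\frac{\Delta}{G\delta},\frac G\epsilon\Big\}.$$

*(ii) If $\mathbb E\operatorname{dist}(0,\partial_\delta F(\hat x))\le\epsilon$ on every such instance, then $Q\ge c\,dG^3/\epsilon^3$.*

**Remark 4.** For $\delta\ge\epsilon\Delta/G^2$, part (i) matches Theorem 1 up to $\tilde O(\sqrt d)$. It holds in logarithmic dimension, so no larger polynomial in $d$ can buy a better rate in this range.

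For fixed small $\delta$ and $d=\Theta(\log(1/\epsilon))$ with a large enough constant, split stationarity costs $\tilde\Theta(\epsilon^{-2})$ queries. By part (ii) and [2], Goldstein stationarity costs $\tilde\Theta(\epsilon^{-3})$. Thus the weaker criterion in Theorem 1 is unavoidable.

## 5 Conclusions

Under split stationarity, variance reduction works for arbitrary Lipschitz black-box losses. With $\delta=\epsilon$, it attains the exponent $\epsilon^{-3}$ known for smooth losses, and this exponent is optimal among bounds polynomial in the dimension.

Two questions remain open. The upper and lower bounds differ by a factor $\sqrt d$. Also, the analysis assumes exact values: to cover all Lipschitz functions, it uses coordinate radii whose bit length is polynomial, rather than logarithmic, in $dG/\epsilon$.

## Appendix A: Supplementary Materials

We use three standard facts.

**(F1)** If $X(Z)$ is $\Lambda$-Lipschitz, then $\Pr(X-\mathbb EX>\Lambda r)\le e^{-r^2/2}$ and $\operatorname{Var}X\le\Lambda^2$. In particular, $\Pr(\|Z\|>\sqrt d+r)\le e^{-r^2/2}$.

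**(F2)** If $\phi$ is $G$-Lipschitz, then $|\phi_\nu-\phi|\le G\nu\sqrt d$ and
$$\nabla\phi_\nu(x)=\mathbb E\nabla\phi(x+\nu Z)=\mathbb E[\phi(x+\nu Z)Z]/\nu .$$
This gradient is $(G/\nu)$-Lipschitz.

**(F3)** Let $u$ have density proportional to $e^{-d\|u\|^2/2-V(u)}$ on $\mathbb B$, with $V$ convex. Then $\langle a,u\rangle$ is log-concave and has variance at most $\|a\|^2/d$ [19]. A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ [18, Lemma 5.5].

*Proof of Lemma 1.* The set $\mathcal C=\mathbb E\,\partial_\delta f(x;\xi)$ is compact and convex, and its support function is the expectation in (4). Let $g$ be its element of least norm. The minimum in (4) equals $-\|g\|$. It is attained at $-g/\|g\|$, or at $0$ if $g=0$.

The inclusion $\partial F(y)\subset\mathbb E\,\partial f(y;\xi)$ [20, Theorem 2.7.2] gives $\partial F(x)\subset\partial_\delta F(x)\subset\mathcal C$. Since $\operatorname{diam}\mathcal C\le\mathbb E\operatorname{diam}\partial_\delta f(x;\xi)$, (5) follows. ∎

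### A.1 Convergence Analysis of Split-SPIDER

Set

$$\tau=\frac{\epsilon}{13G},\qquad r=\sqrt{8\ln(10d/\tau)},\qquad\rho=\sqrt d+r,\qquad\nu=\frac\delta{4\rho}.$$

Let $q$ be the least power of two with $\tau q\ge\rho(6+4\ln q)$. Let $K$ be the least power of two with $K\ge4q\Delta/(\tau G\delta)$. Finally, set

$$\eta=\frac{\delta}{2q},\qquad b=\lceil2r\rho^2\log_2K\rceil,\qquad b_0=\lceil2b/\tau^2\rceil,$$

$$h=\frac{\tau\eta}{\sqrt d},\qquad\beta=\frac{\tau}{8d^{3/2}},\qquad S=\lceil4d/\tau^2\rceil .$$

Then $q$ divides $K$, $\eta\le\tau\nu$, $h\le\nu$, and $2\Delta/(K\eta)\le\tau G$.

The first lemma bounds a second moment by a *first* moment.

**Lemma 2.** *If $X(\xi,Z)$ is odd and $2G\nu$-Lipschitz in $Z$, then*

$$\mathbb E\|XZ/\nu\|^2\le\frac{2Gr\rho^2}{\nu}\,\mathbb E|X|+\tau^2G^2 .$$

*Proof.* Consider the event that $|X|\le2G\nu r$ and $\|Z\|\le\rho$. Its contribution is at most the first term. By (F1), its complement has probability at most $3e^{-r^2/2}$.

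We always have $|X|\le2G\nu\|Z\|$, and $\mathbb E\|Z\|^8\le105d^4$. By Cauchy–Schwarz, the complement contributes at most $4\sqrt{315}\,G^2d^2e^{-r^2/4}\le\tau^2G^2$. ∎

**Lemma 3.** *Let $\phi$ be $G$-Lipschitz, $u\in\mathbb B$ and $\vartheta\sim\mathrm{Unif}[0,1]$. For all $w$ and $x$,*

$$\mathbb E|\langle\hat\nabla_{\rm coo}\phi(w),u\rangle|\le\mathbb E|\langle\nabla\phi(w+hW),u\rangle|+\tau G,\tag{6}$$

$$|\phi(x+\eta u)-\phi(x)|\le\eta\,\mathbb E|\langle\hat\nabla_{\rm coo}\phi(x+\vartheta\eta u),u\rangle|+3\eta\tau G.\tag{7}$$

*Proof.* Put $h_j=h\beta^{2j}$. Let $B_0=0$, and let the increments $B_{j+1}-B_j\sim N(0,(h_j^2-h_{j+1}^2)I)$ be independent. Realize $Y=w+hW$ as $w+B_S$ plus an independent $N(0,h_S^2I)$ vector. Then

$$M_j(w):=\nabla\phi_{h_j}(w+B_j)=\mathbb E[\nabla\phi(Y)\mid B_0,\dots,B_j]$$

is a martingale bounded by $G$. Hence $\sum_{j<S}\mathbb E\|M_{j+1}-M_j\|^2\le G^2$.

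Fix $j$, so that $\mu=\beta h_j$ and $h_{j+1}=\beta\mu$. For every $z$,

$$\mathbb E|\phi(Y+z)-\phi_{h_{j+1}}(w+B_{j+1}+z)|\le2Gh_{j+1}\sqrt d .$$

Thus the $i$-th difference quotient is within $2G\beta\sqrt d$, in mean absolute value, of

$$\frac12\int_{-1}^1\partial_i\phi_{h_{j+1}}(w+B_{j+1}+t\mu e_i)\,dt .$$

Given $B_j$, the vector $B_{j+1}$ is Gaussian with standard deviation at least $h_j/2$ per coordinate. Shifting it by $t\mu e_i$ changes its law by at most $\beta$ in total variation. Therefore the mean absolute distance between the integrand and $M_{j,i}$ is at most $\mathbb E|M_{j+1,i}-M_{j,i}|+2G\beta$.

Sum over $i$ and average over $j$. Projection does not increase the distance to $M_j$, so

$$\mathbb E\|\hat\nabla_{\rm coo}\phi(w)-M_j(w)\|\le G\sqrt{d/S}+4Gd^{3/2}\beta\le\tau G.\tag{8}$$

Conditional Jensen's inequality now gives (6).

For (7), note that $\mathbb E|\phi_{h_j}(z+B_j)-\phi(z)|\le Gh\sqrt d=\eta\tau G$ for every $z$. Use this at both endpoints, and integrate the derivative of $\phi_{h_j}$ along the segment:

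$$|\phi(x+\eta u)-\phi(x)|\le\eta\,\mathbb E|\langle M_j(x+\vartheta\eta u),u\rangle|+2\eta\tau G .$$

Applying (8) completes the proof. ∎

The factor $1/2$ in the next lemma permits a regret bound that is logarithmic in the epoch size.

**Lemma 4.** *In every epoch, for every outcome and every $u\in\mathbb B$,*

$$\sum_k\Big(\langle\Pi_Gv_k,u_k\rangle+\frac12|\langle a_k,u_k\rangle|\Big)\le\sum_k\Big(\langle\Pi_Gv_k,u\rangle+|\langle a_k,u\rangle|\Big)+q\tau G,$$

*where the sums run over that epoch.*

*Proof.* For convex $\Lambda$, define

$$\Phi(\Lambda)=-\frac1\lambda\ln\int_{\mathbb B}e^{-d\|u\|^2/2-\lambda\Lambda(u)}\,du .$$

Start from $\Lambda=0$. For each $k$, add first $\langle\Pi_Gv_k,\cdot\rangle$ and then $|\langle a_k,\cdot\rangle|$. Between these two additions, the normalized integrand is the density $p_k$ of Step 2.

By Jensen's inequality, the first addition changes $\Phi$ by

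$$\frac1\lambda\ln\mathbb E_{p_k}e^{\lambda\langle\Pi_Gv_k,u\rangle}\ge\langle\Pi_Gv_k,u_k\rangle .$$

For the second addition, assume $a_k\ne0$, since otherwise there is nothing to prove. Put $X=\langle a_k,u\rangle$. Under the density proportional to $p_ke^{-\lambda t|X|}$, let $m(t)$ be the mean of $|X|$ and let $\varsigma(t)$ be the standard deviation of $X$.

By (F3), $\varsigma\le G/\sqrt d$ and $\Pr(|X|\le z)\le2z/\varsigma$. The latter bound gives $m\ge\varsigma/4$. Consequently,

$$m'=-\lambda\operatorname{Var}|X|\ge-\lambda\varsigma^2\ge-\frac{4\lambda G}{\sqrt d}\,m=-m .$$

The second addition therefore changes $\Phi$ by

$$\int_0^1m(t)\,dt\ge(1-e^{-1})\,m(0)\ge\frac12|\langle a_k,u_k\rangle| .$$

The final $\Lambda$ is $2Gq$-Lipschitz. On the ball $(1-1/q)u+\mathbb B/q\subset\mathbb B$, it is at most $\Lambda(u)+4G$. Restricting the integral to this ball gives

$$\Phi(\Lambda)-\Phi(0)\le\Lambda(u)+4G+\frac d\lambda\Big(\ln q+\frac12\Big)\le\Lambda(u)+G\sqrt d\,(6+4\ln q).$$

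The last term is at most $q\tau G$ by the choice of $q$. ∎

Define the average charge and the average estimation error by

$$\mathcal A=\frac1K\sum_{k<K}\mathbb E|\langle a_k,u_k\rangle|,\qquad\mathcal E=\frac1K\sum_{k<K}\mathbb E\|v_k-\nabla F_\nu(x_k)\| .$$

**Lemma 5.** *We have $\mathcal E^2\le\tau G(\mathcal A+5\tau G)$.*

*Proof.* Let $V_k=\mathbb E|D_\omega(x_{k+1})-D_\omega(x_k)|$, with $\omega$ independent of the run. Applying (7) to $D_\omega$ gives

$$\sum_{k<K}V_k\le K\eta(\mathcal A+3\tau G).\tag{9}$$

Let $\zeta_k$ be the batch average in Step 1 minus its conditional mean. These errors are martingale differences, and

$$v_k-\nabla F_\nu(x_k)=\zeta_k+\zeta_{k-\ell(k)}+\dots+\zeta_0,$$

where the indices are obtained by repeatedly removing the lowest nonzero binary digit. For $k\ge1$, the term $\zeta_k$ occurs exactly in the errors indexed by $k,\dots,k+\ell(k)-1$. Orthogonality yields

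$$\mathcal E^2\le\mathbb E\|\zeta_0\|^2+\frac1K\sum_{k=1}^{K-1}\ell(k)\,\mathbb E\|\zeta_k\|^2 .$$

By (F1), $\mathbb E|D_\omega(x_0)|\le G\nu$. Lemma 2 then gives $\mathbb E\|\zeta_0\|^2\le2bG^2/b_0\le\tau^2G^2$.

For $k\ge1$, apply Lemma 2 conditionally to $X=D_\omega(x_k)-D_\omega(x_{k-\ell(k)})$. The triangle inequality gives

$$\ell(k)\,\mathbb E\|\zeta_k\|^2\le\frac1b\Big(\frac{2Gr\rho^2}{\nu}\sum_{i=k-\ell(k)}^{k-1}V_i+\tau^2G^2\Big).$$

For each of the $\log_2K$ possible values of $\ell(k)$, these summation intervals are disjoint. Using (9) and the choice of $b$, we obtain

$$\mathcal E^2\le2\tau^2G^2+\frac{G\eta}{\nu}(\mathcal A+3\tau G).$$

Since $\eta\le\tau\nu$, the claim follows. ∎

*Proof of Theorem 1.* Fix an epoch with initial point $\bar x$. Let $u^*$ be the minimizer of (4) at $\bar x$ given in the proof of Lemma 1. It is determined before the epoch starts.

For an iteration $k$ of this epoch, condition on everything before Step 4. Put $Y=x_k+\vartheta\eta u_k+hW$. If $\|Z\|,\|W\|\le\rho$, then

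$$\|Y\pm\nu Z-\bar x\|\le q\eta+(h+\nu)\rho\le\delta .$$

This event fails with probability at most $2e^{-r^2/2}\le\tau$. The gradients at $Y\pm\nu Z$ exist almost surely, so (4) implies

$$\mathbb E\max_\pm\langle\nabla f(Y\pm\nu Z;\xi),u^*\rangle\le-\mathcal S_\delta(\bar x)+2\tau G .$$

By (3), the left side equals $\mathbb E\langle\nabla F_\nu(Y),u^*\rangle+\mathbb E|\langle\nabla D_\omega(Y),u^*\rangle|$. By (F2),

$$\mathbb E\|\nabla F_\nu(Y)-\nabla F_\nu(x_k)\|\le G(\eta+h\sqrt d)/\nu\le2\tau G .$$

Together with (6), these bounds give

$$\langle\nabla F_\nu(x_k),u^*\rangle+\mathbb E|\langle a_k,u^*\rangle|\le-\mathcal S_\delta(\bar x)+5\tau G.\tag{10}$$

Next, (F2) gives $F_\nu(x_0)-\inf F_\nu\le\Delta+G\delta/4\le2\Delta$ and

$$F_\nu(x_{k+1})-F_\nu(x_k)\le\eta\langle\nabla F_\nu(x_k),u_k\rangle+\eta\tau G .$$

Summing over $k$, we get

$$\frac1K\sum_{k<K}\langle\nabla F_\nu(x_k),u_k\rangle\ge-2\tau G.\tag{11}$$

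Apply Lemma 4 in each epoch with its own $u^*$. Sum over epochs, divide by $K$, and take expectations. Since $\|\nabla F_\nu\|\le G$, replacing $\Pi_Gv_k$ by $\nabla F_\nu(x_k)$ costs at most $\mathcal E$ on each side. From (10) and (11),

$$\mathbb E\,\mathcal S_\delta(\hat x)+\frac12\mathcal A\le8\tau G+2\mathcal E .$$

Lemma 5 and the arithmetic–geometric mean inequality give $2\mathcal E\le\frac12(\mathcal A+5\tau G)+2\tau G$. The terms in $\mathcal A$ cancel, leaving $\mathbb E\,\mathcal S_\delta(\hat x)\le13\tau G=\epsilon$.

Finally, $\sum_{k=1}^{K-1}\ell(k)=\frac K2\log_2K$. The number of queries is therefore

$$2b_0+2bK\log_2K+4dK .$$

Here $b=\tilde O(d)$, $b_0=\tilde O(dG^2/\epsilon^2)$ and $K=\tilde O(\sqrt d\,G\Delta/(\delta\epsilon^2))$. Since $\Delta\ge G\delta$, this is the stated bound. ∎

### A.2 Proof of the Lower Bounds

The instance hides a sequence of vectors, each of which must be estimated before the search can move on, in the spirit of [21]. A clock coordinate, as in local search lower bounds [22], lets all stages share the same dimensions.

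**Construction.** Let $p=\lfloor(d-1)/8\rfloor$ and write $x=(t,y_0,\dots,y_7)\in\mathbb R\times(\mathbb R^p)^8$. Any remaining coordinates are unused. Put $x_0=0$ and $y_{[j]}=y_{j\bmod8}$.

Fix an integer $N$ and a real number $s$ with $9\le N\le s$. Fix vectors $\theta_1,\dots,\theta_N\in\mathbb R^p$ of norm at most $3/2$. We say that $x$ *hits* $j$ if $\|y_{[j]}-\theta_j\|\le1/3$.

Choose fixed smooth functions with values in $[0,1]$ as follows.

- $\alpha$ is supported in $[-1,1]$, and $\sum_{j\in\mathbb Z}\alpha(t-j)=1$.
- $\tilde\alpha$ is supported in $[-3,3]$ and equals $1$ on $[-2,2]$.
- $\chi$ is nonincreasing, equals $1$ on $[0,0.1]$, and vanishes on $[0.2,\infty)$.
- $\tilde\chi$ equals $1$ on $[0,0.3]$ and vanishes on $[1/3,\infty)$.
- $\kappa$ equals $1$ on $[0,4]$ and vanishes on $[5,\infty)$.

For $1\le j\le N$, let $\chi_j=\chi(\|y_{[j]}-\theta_j\|)$ and $\tilde\chi_j=\tilde\chi(\|y_{[j]}-\theta_j\|)$. Set both to $1$ for $j\le0$ and to $0$ for $j>N$. Define

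$$\pi(y)=\kappa(\|y\|)y,\qquad H=\sum_j\alpha(t-j)\chi_j,\qquad\tilde H=1-\prod_j\big(1-\tilde\alpha(t-j)\tilde\chi_j\big),$$

$$\Gamma=\tilde H\sum_{j=1}^N\tilde\alpha(t-j)\Big(\frac12\|\pi(y_{[j]})\|^2-\langle\pi(y_{[j]}),\theta_j\rangle\Big).$$

At any point, at most seven indices contribute, and they are distinct modulo $8$. Thus $|\Gamma|$ and $\|\nabla\Gamma\|$ are bounded by an absolute constant $C_0$. With $A=2(C_0+1)$, set

$$F(x)=At(1-2H)+A\sum_{i=0}^7(\|y_i\|-2)_++\Gamma,$$

$$f(x;\xi)=F(x)-s\tilde H\sum_{j=1}^N\tilde\alpha(t-j)\langle\pi(y_{[j]}),z_j\rangle .$$

Here $\xi=(z_1,\dots,z_N)$. Each $z_j$ is an independent $N(0,I/p)$ vector, replaced by $0$ if its norm exceeds $2$. By symmetry, $\mathbb Ef=F$.

We have $H=1$ for $t\le0$ and $H=0$ for $t\ge N+1$. The cutoffs have first and second derivatives bounded independently of $p$. Hence there is an absolute constant $C_1\ge1$ such that:

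- $F(0)-\inf F\le C_1N$;
- each $f(\cdot;\xi)$ is $C_1s$-Lipschitz;
- each $f(\cdot;\xi)-F$ has a $C_1s$-Lipschitz gradient.

**Lemma 6.** *If $x$ hits none of $N-2,N-1,N$, then*

$$\operatorname{dist}(0,\partial_{0.01}F(x))\ge0.04,\qquad\mathcal S_{1/(100C_1s)}(x)\ge0.03 .$$

*Proof.* Let $U=x+0.01\mathbb B$. We find a unit vector $u$ with $\langle g,u\rangle\le-0.04$ for every subgradient $g$ of $F$ on $U$.

*Case 1: some $\|y_i\|\ge3$.* Take the direction $-y_i/\|y_i\|$ in that block. On $U$, the function $H$ does not depend on $y_i$. The slope is at most $-A/2+C_0=-1$.

*Case 2: $H$ vanishes on $U$.* Decrease $t$. The slope is at most $-A+C_0$.

Suppose that neither case holds. Then $\pi$ is the identity on every block throughout $U$. Also, there is an index $j_0\le N$ with $|t-j_0|\le1.01$ such that $j_0\le0$ or $\|y_{[j_0]}-\theta_{j_0}\|\le0.21$. It follows that $\tilde H=1$ on $U$.

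By hypothesis, $j_0\le N-3$. So every index in $J=\{j:|t-j|\le1.01\}$ is at most $N$.

*Case 3: some $j\in J$ with $j\ge1$ has $\|y_{[j]}-\theta_j\|\ge0.05$.* Let $u$ point from $y_{[j]}$ toward $\theta_j$ in that block. At every $x'\in U$, the slope of $\Gamma$ is $\langle y'_{[j]}-\theta_j,u\rangle\le-0.04$.

Along $u$, the function $H$ is nondecreasing, and it depends on this block only where the clock is positive. So the first term of $F$ has nonpositive slope. The second term also has nonpositive slope, because $\|\theta_j\|\le3/2$.

*Case 4: no such index exists.* Then $H=1$ on $U$. Increase $t$. The slope is at most $-A+C_0$.

This proves the first bound. For the second, $\nabla(f-F)(x)$ has mean zero and changes by at most $0.01$ within radius $1/(100C_1s)$. The same $u$ therefore makes the expectation in (4) at most $-0.03$. ∎

**Lemma 7.** *Let $p\ge C_2\log s$ for a large absolute constant $C_2$, and put $q_0=\lfloor ps^2/2\rfloor$. For every algorithm making $Q\le q_0\lfloor(N-3)/6\rfloor$ queries, there is an instance above on which, with probability at least $1/2$, the output hits none of $N-2,N-1,N$.*

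*Proof.* Draw the $\theta_j$ independently from $N(0,I/p)$. We may assume that only the first $Q$ samples are used. Treat the output as query $Q+1$.

Define a simulated run in phases $k=0,1,\dots$ of $q_0$ queries each. In phase $k$, call the indices $j\le6k$ *open*. Answer queries by the formula for $f$, using untruncated noise and setting $\chi_j=\tilde\chi_j=0$ for unopened $j$.

In the simulation, $\tilde H\ne0$ implies $t<6k+3$. An answer is therefore determined by the data of the open indices and the measurements

$$\langle\pi(y_{[j]}),\theta_j+sz_j\rangle,\qquad6k<j\le6k+6,$$

for the queried sample. Condition on all this information from earlier queries, and on the algorithm's random seed.

Each unopened $\theta_j$ has been measured at most $q_0$ times. Orthogonalize the measurement directions within each sample. The observations then become $\langle w_l,\theta_j\rangle$ plus independent $N(0,s^2/p)$ noise, for adaptively chosen unit vectors $w_l$. The posterior law of $\theta_j$ is Gaussian with precision

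$$p\Big(I+s^{-2}\sum_lw_lw_l^\top\Big).$$

The matrix in parentheses has determinant at most $e^{q_0/s^2}\le e^{p/2}$. So the posterior density is at most $(p/2\pi)^{p/2}e^{p/4}$. A ball of radius $1/3$ has volume at most $(2\pi e/p)^{p/2}3^{-p}$. The next query thus hits a given unopened index with probability at most $(e^{3/4}/3)^p\le e^{-p/3}$.

Consider three bad events: a simulated query hits an unopened index, some $\|\theta_j\|>3/2$, or some noise vector is truncated. By (F1), their total probability is at most

$$(Q+1)Ne^{-p/3}+Ne^{-p/8}+QNe^{-p/2}\le\frac12,$$

since $N\le s$, $Q\le ps^3$ and $p\ge C_2\log s$.

Outside these events, the simulated and real runs coincide by induction. The indices $N-2,N-1,N$ are never opened, so the output hits none of them. Averaging over the $\theta_j$ gives a fixed admissible instance. ∎

*Proof of Theorem 2.* Replace $f(x;\xi)$ by $200\epsilon R\,f(x/R;\xi)$, and choose

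$$s=\frac{G}{200C_1\epsilon},\qquad N=\Big\lfloor\min\Big\{s,\frac{\Delta}{200C_1\epsilon R}\Big\}\Big\rfloor .$$

The scaled instance satisfies Assumptions 1 and 2.

For part (i), take $R=100C_1s\delta=G\delta/(2\epsilon)$. Then $N=\Theta(\min\{G/\epsilon,\Delta/(G\delta)\})$. For part (ii), take $R=100\delta$. Then $N=\Theta(G/\epsilon)$, because $\delta\le c\Delta/G$. In both cases, suitable constants $c,C$ ensure that $N\ge9$ and $p\ge C_2\log s$.

By Lemmas 6 and 7, an algorithm with $Q\le q_0\lfloor(N-3)/6\rfloor$ has expected residual at least $\frac12\cdot0.03\cdot200\epsilon>\epsilon$ for the relevant criterion. A successful algorithm therefore needs $Q=\Omega(ds^2N)$, which gives both bounds. ∎
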